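# Characterizing Smart Reserve Matching: Consistency, Path Independence, and Precedence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize mechanisms that allocate scarce units, such as vaccines, through reserve categories with unrelated priority orderings. We consider deterministic mechanisms that respect priorities and are defined for all priorities and reserves on an unbounded pool of potential patients. With hard reserves, every consistent mechanism that allocates as many units as possible serves the same patients as Evren's Iterative Max-in-Max Assignment Mechanism (IMMAM), for one fixed precedence order of the categories. This holds for any number of categories, without an anonymity, incentive, or precedence axiom. It extends to the threshold model for max-in-max mechanisms that disregard beneficiary thresholds whenever these do not distinguish between maximum matchings.

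We then ask what path independence permits in thick markets, where each category has at least as many beneficiaries as there are units in total. There, a non-wasteful, path independent, and weakly consistent mechanism must serve the patients matched by deferred acceptance under fixed artificial rankings of the categories. Conversely, every profile of rankings arises from such a mechanism that is max-in-max in all markets and runs in time linear in the number of patients.

## 1 Introduction

Vaccines, school seats, and public positions are often allocated through reserve systems. The units are divided among categories, and each category ranks its eligible individuals by its own criterion. An individual who qualifies for several categories does not care which one serves her. Others do care, since that category has one unit fewer for them. The usual way to settle the matter is a precedence order of the categories, and the choice of this order has distributional consequences (Dur et al., 2018). One would like to know whether a better mechanism could do without it.

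The threshold reserve model of Evren (2023) is a natural setting for this question. Categories have unrelated priorities, and each has an eligibility threshold and a beneficiary threshold. Evren's mechanism, IMMAM, maximizes the number of vaccines allocated and, subject to that, the number given to beneficiaries. It also respects priorities and is path independent. However, it takes a precedence order as an input, and there appear to be many alternatives. A mechanism might consult lottery numbers, add up ranks across categories, or follow the majority of the categories affected by a reassignment.

We show that one familiar axiom rules out all of these. A mechanism is *consistent* if running it again reproduces the remaining assignments after some patients have left with their vaccines or some unused vaccines have been withdrawn. With hard reserves, a consistent mechanism that respects priorities and allocates as many vaccines as possible serves the same patients as IMMAM for some fixed precedence order. The axioms do not mention an order of the categories. The order is derived, much as the dictator is derived in Arrow's theorem.

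Section 2 presents the model and Section 3 the axioms. Section 4 states the uniqueness result. It covers the full threshold model under one further condition, which we show cannot be omitted: beneficiary thresholds are disregarded when they do not distinguish between maximum matchings.

In Section 5, we start from path independence, which constrains only the set of patients served. Pathak et al. (2024) showed that any single non-wasteful matching that respects priorities is an outcome of deferred acceptance under some artificial preferences of the patients. Those preferences may change from one market to the next. We show that under path independence, one fixed profile of preferences determines who is served in all thick markets. This needs a weak form of consistency, unless each category has one vaccine and preferences may depend on a patient's eligibility and beneficiary status.

Section 6 proves the converse with a new bidding mechanism. Section 7 discusses the literature and the implications for vaccine allocation, and Section 8 concludes. The proofs are in Appendix A.

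## 2 The Threshold Reserve Model

We use the model and the vaccine terminology of Evren (2023). Fix an infinite set $\mathcal U$ of potential patients and a finite set $\mathcal K$ of potential categories. A **market** $G=(P,C,r,\pi)$ consists of:

- a finite set of patients $P\subseteq\mathcal U$ and a set of categories $C\subseteq\mathcal K$;
- a **reserve** of $r_c\ge1$ vaccines for each $c\in C$, with total $q=\sum_c r_c$;
- for each $c\in C$, a strict **priority ordering** $\pi_c$ of a set $E_c\subseteq P$ of **eligible** patients, together with a top segment $B_c\subseteq E_c$ of **beneficiaries**.

The two thresholds of a category are the lower ends of $B_c$ and $E_c$. A market is **hard** if $B_c=E_c$ for all $c$. A patient's **status** records the categories for which she is eligible and those of which she is a beneficiary. When we delete patients or vaccines, the remaining priorities and statuses are kept, and a category left without vaccines is deleted.

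A **matching** $\mu$ is a set of pairs $(p,c)$ with $p\in E_c$, containing at most one pair for each patient and at most $r_c$ pairs for each category. Compliance with eligibility is thus part of the definition. We write $\mu(p)=c$ if $(p,c)\in\mu$, and then say that $p$ is **served**. The number of pairs $(p,c)\in\mu$ with $p\in B_c$ is denoted by $b(\mu)$. A matching is **perfect** if it serves every patient and uses every vaccine.

A **mechanism** $M$ selects a matching $M(G)$ in every market of its domain. The **universal domain** contains all markets, and the **hard domain** contains all hard markets. A mechanism may depend on the names of the patients. In particular, it may use a baseline ordering of $\mathcal U$, such as a realized lottery.

## 3 Feasibility Axioms and Desiderata

### 3.1 Feasibility Axioms

**Definition 3.1.** A matching **respects priorities** if no category serves a patient while a patient of higher priority in that category is unserved. It is **non-wasteful** if no unserved patient is eligible for a category with an unused vaccine.

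A mechanism has a property of matchings if all of its outcomes have it.

### 3.2 Desiderata

**Definition 3.2.** A matching is **maximum** if it has the largest possible number of pairs. It is **max-in-max** if it maximizes $b$ among the maximum matchings.

In a hard market these two notions coincide. The remaining desiderata compare outcomes across markets.

**Definition 3.3.** A mechanism is **path independent** if, in every market, the set $\mathrm{Ch}(X)$ of patients served when only $X\subseteq P$ is present satisfies $\mathrm{Ch}(X\cup Y)=\mathrm{Ch}(\mathrm{Ch}(X)\cup \mathrm{Ch}(Y))$ for all $X,Y\subseteq P$.

By Aizerman and Malishevski (1981), path independence is equivalent to the following two conditions together. First, a served patient remains served when other patients are deleted; this is **substitutability**. Second, deleting unserved patients does not change who is served.

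Given a matching $\mu$, a **$\mu$-reduction** of the market is obtained by deleting any set of patients, each served one together with her vaccine, and any number of unused vaccines.

**Definition 3.4.** A mechanism $M$ is **consistent** if, for every market $G$ and every $M(G)$-reduction $G'$, the matching $M(G')$ is the restriction of $M(G)$ to the remaining patients. It is **weakly consistent** if these two matchings always serve the same patients.

Consistency says that an allocation which has been partly carried out needs no revision. Weak consistency allows a revision to change a patient's category, but not whether she is served.

**Definition 3.5.** A mechanism is **threshold neutral** if, in every market in which all maximum matchings are max-in-max, its outcome is unchanged when each $B_c$ is replaced by $E_c$.

Thus beneficiary thresholds are not used as a tie-breaker in markets where they have no bearing on the objective. The condition is vacuous on the hard domain.

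## 4 A Uniqueness Result

The feasibility axioms and the max-in-max objective leave a choice even in very small markets.

**Example 4.1.** Categories $c$ and $d$ have one vaccine each. The market is hard, with
$$\pi_c:\ p,\ x\qquad\text{and}\qquad \pi_d:\ p,\ y .$$
Patient $p$ must be served. If $c$ serves her, the other vaccine goes to $y$. If $d$ serves her, it goes to $x$. Both matchings are maximum and respect priorities, and no category ranks $x$ against $y$. ∎

IMMAM makes such choices with a **precedence order** $\triangleright$, a linear order on $\mathcal K$. It lists the eligible pairs $(p,c)$ by the precedence of $c$ and, within a category, by priority. It then goes down the list and keeps a pair whenever the kept pairs can still be completed to a max-in-max matching. Equivalently, let $\chi(\mu)$ be the indicator vector of $\mu$ along this list, and call
$$\bigl(|\mu|,\ b(\mu),\ \chi(\mu)\bigr)$$
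the **score** of $\mu$. The outcome $I^{\triangleright}(G)$ of IMMAM is the unique matching with the lexicographically largest score.

**Theorem 4.2.** *Let $M$ be a mechanism on the universal domain or on the hard domain. Suppose that $M$ respects priorities and is max-in-max, consistent, and threshold neutral. Then there is a unique precedence order $\triangleright$ such that, for every market $G$ in the domain,*

1. *$M(G)$ and $I^{\triangleright}(G)$ serve the same patients, and*
2. *$M(G)=I^{\triangleright}(G)$ if some matching of $G$ uses every vaccine.*

*Conversely, $I^{\triangleright}$ has all four properties for every $\triangleright$.*

The proof is in Appendix A.2. The designer therefore chooses a precedence order and has no further influence on who is served. In particular, the properties that Evren (2023) established for IMMAM follow from the axioms.

**Corollary 4.3.** *A mechanism as in Theorem 4.2 is path independent. An additional vaccine never causes a patient to become unserved. Renaming the patients renames the served set accordingly, so no baseline ordering can affect who is served.*

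The proof of the theorem has two parts. The first concerns markets whose eligibility graph is a single cycle. With two categories, consistency produces an Arrovian social welfare function, so one category always prevails. We show that these pairwise relations form a linear order, and that the first category on a cycle of any length decides its outcome. The second part shows that a smallest market in which $M$ differs from IMMAM would have to be such a cycle.

Maximality cannot be omitted. **Sequential reserve matching**, in which the categories take turns serving their highest-priority remaining eligible patients, is consistent and respects priorities. Section 6 shows that weak consistency does not suffice either. The next example concerns threshold neutrality.

**Example 4.4.** Let $c\triangleright d$. Insert into the score, just before $\chi$, the number of beneficiaries of $d$ served by $d$. The mechanism maximizing the new score respects priorities and is max-in-max and consistent, by the proof of Lemma A.1. In Example 4.1 it serves $y$. If $x$ and $y$ remain eligible but cease to be beneficiaries, it serves $x$. Every $I^{\triangleright}$ serves the same patients in these two markets. ∎

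## 5 Path Independence and Deferred Acceptance

Path independence ensures that stable outcomes exist when several institutions allocate at the same time (Chambers and Yenmez, 2017). We now ask which mechanisms have this property, without assuming consistency or maximality.

Give each patient $p$ an artificial strict **ranking** $R_p$ of the categories, with being unserved ranked last. A matching is **$R$-stable** if no patient ranks above her assignment a category for which she is eligible and which has an unused vaccine or serves a patient of lower priority. Deferred acceptance finds such a matching (Gale and Shapley, 1962), and all $R$-stable matchings serve the same patients (Roth and Sotomayor, 1990). Denote this set by $D^R(G)$.

Call a market **thick** if $|B_c|\ge q$ for every category $c$. This describes scarcity relative to each target group.

**Theorem 5.1.** *Let $M$ be a non-wasteful, path independent mechanism on the universal domain that respects priorities.*

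1. *Fix $C\subseteq\mathcal K$. There are rankings $R_p$, each depending only on $p$ and her status, such that $M$ serves $D^R(G)$ in every thick market $G$ with categories $C$ and one vaccine per category.*
2. *If $M$ is weakly consistent, there is one profile $R=(R_p)_{p\in\mathcal U}$ such that $M$ serves $D^R(G)$ in every thick market $G$, whatever its categories, reserves, priorities, and thresholds.*

The proof is in Appendix A.3. The patients that it adds to a market are beneficiaries of every category. The theorem therefore also holds on the hard domain, and on the domain where everyone is a beneficiary of every category. On the latter, thickness can be dropped, since everyone is served when $|P|<q$.

Patients have no preferences over categories in the model, and path independence does not refer to categories. Nevertheless, the mechanism has to act as if each patient had fixed preferences over them.

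**Corollary 5.2.** *Suppose that $M$ is as in part 2 of Theorem 5.1, and that renaming the patients renames the served set accordingly. Then there is a precedence order such that, in every thick market, $M$ serves the same patients as sequential reserve matching.*

Part 2 fails without weak consistency.

**Example 5.3.** Let $r_c=2$ and $r_d=1$, and fill the vaccines greedily in the order $c,d,c$. This rule is path independent (Kominers and Sönmez, 2016). Use sequential reserve matching for all other reserve profiles. Take four patients who are beneficiaries of both categories, with $\pi_d:p,y,x,x'$.

If $\pi_c:p,x,x',y$, then $x'$ is unserved, and an $R$-stable matching with this property requires $c\,R_p\,d$. If $\pi_c:x,p,x',y$, then $y$ is unserved, which requires $d\,R_p\,c$. No fixed ranking accounts for both markets. ∎

## 6 The Bidding Mechanism

Deferred acceptance with artificial rankings need not give a maximum matching (Aziz and Brandl, 2021). One might therefore expect the max-in-max requirement to exclude most of the profiles in Theorem 5.1. It excludes none.

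Let $k=|\mathcal K|$. For $p\in E_c$, define
$$w(p,c)=\begin{cases}(k+1)^2&\text{if }p\in B_c,\\ (k+1)k&\text{otherwise.}\end{cases}$$
A **contract** is a triple $(p,c,t)$ with $p\in E_c$ and an integer **bid** $0\le t\le w(p,c)$. The patient's **share** is $w(p,c)-t$. Bids are an accounting device, and nothing is paid.

**Algorithm 1 (Bidding Mechanism for a profile $R$).**

1. Each patient orders her contracts by decreasing share, breaking ties by $R_p$. Each category orders its contracts by decreasing bid, breaking ties by priority.
2. While some patient has no contract on hold and has one that she has not yet proposed, the first such patient in a fixed order of $\mathcal U$ proposes her best such contract. The category holds it. If the category now holds more contracts than its reserve, it rejects the worst.
3. Match each patient to the category holding her contract, if there is one.

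**Theorem 6.1.** *For every profile $R$, the Bidding Mechanism respects priorities and is max-in-max, path independent, and weakly consistent on the universal domain. It serves $D^R(G)$ in every thick market $G$, and it runs in time $O(|P|\,k^3)$.*

The proof is in Appendix A.4. Together with Theorem 5.1, this gives an exact description. Consider the max-in-max, path independent, weakly consistent mechanisms that respect priorities. On thick markets, their served sets are precisely the functions $D^R$.

In Example 4.1, the Bidding Mechanism sends $p$ to the category that she ranks first. If two potential patients rank $c$ and $d$ differently, it therefore differs from every $I^{\triangleright}$, already on the hard domain. Its running time does not depend on $q$, whereas the bound that Evren (2023) gives for IMMAM is $O(q\,|P|\,|C|^4)$.

## 7 Related Literature on Theory and Vaccine Allocation

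### 7.1 Related Literature

The threshold model, the max-in-max objective, IMMAM, and its path independence and comparative statics are due to Evren (2023). Earlier smart reserve mechanisms use a common baseline priority (Sönmez and Yenmez, 2022; Pathak et al., 2024). Aziz and Brandl (2021) allow unrelated priorities. They characterize the maximum matchings that respect priorities, one market at a time, as the outcomes of their rule under different baseline orderings.

The closest result to Theorem 4.2 is Theorem 3 of Doğan, Imamura, and Yenmez (2026). They derive a reserve order for two categories from two irrelevance conditions and the assumption that conflicts like Example 4.1 are always resolved in favor of the same category. For more categories, their characterization takes the order as given and imposes an axiom of respect for it, which they adapt from Sun (2025). We allow any number of categories and derive both the order and the uniform resolution of conflicts. Our axioms compare markets with different priorities and reserves, which their Theorem 3 holds fixed, so neither theorem formally contains the other.

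Consistency is a standard axiom in resource allocation (Thomson, 2011). It has been used to characterize serial dictatorships in assignment problems, together with efficiency and either neutrality (Ergin, 2000) or strategy-proofness (Klaus and Miyagawa, 2002). Categories play the role of the agents in those results. Here, eligibility constraints and the max-in-max objective can prevent even the first category from taking its top patients, and we assume neither symmetry in the patients nor strategy-proofness.

Theorem 5.1 makes Theorem 2 of Pathak et al. (2024) uniform across thick markets. Characterizations of deferred acceptance such as Kojima and Manea (2010) impose axioms on the assignment and take the agents' preferences as inputs. Our desiderata concern the set of patients served, and we recover the patients' rankings from it. Doğan, Doğan, and Yildiz (2021) characterize lexicographic choice under varying capacity, with the priorities derived rather than given.

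The Bidding Mechanism adapts the salary adjustment process of Crawford and Knoer (1981), and its optimality proof is the approximate duality argument of Demange, Gale, and Sotomayor (1986). Kavitha (2014) similarly uses several levels of deferred acceptance to enlarge a matching. What we add is that it realizes every profile in Theorem 5.1.

### 7.2 Vaccine Allocation

A main argument for reserve systems is that they spare the policymaker from placing children, the elderly, and health workers in a single line. Theorem 4.2 shows how far this can go. Doses are administered over time, and an allocation may be recomputed after some have been given. If it must survive recomputation and satisfy the other axioms, the policymaker still need not compare patients across categories. She does have to rank the categories themselves.

If only the list of recipients must survive, she has more freedom. For example, she can let a lottery determine a separate ranking for each patient and run the Bidding Mechanism. This favors no category in advance and remains max-in-max and path independent for every draw.

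## 8 Conclusion

We have shown that consistency singles out IMMAM, as far as the set of served patients is concerned, among maximum mechanisms that respect priorities under hard reserves. The same holds among max-in-max, threshold neutral mechanisms in the threshold model. With path independence and weak consistency in its place, the possible served sets in thick markets are exactly those of deferred acceptance under fixed rankings.

We have not classified the consistent mechanisms that fail threshold neutrality, or the path independent mechanisms outside thick markets. Mechanisms that allocate probability shares, such as that of Delacrétaz (2021), also lie outside our model.

## Appendix A: Omitted Proofs

### A.1 Alternating Chains and Properties of IMMAM

Let $\mu$ and $\nu$ be matchings. Direct the pairs of $\mu\setminus\nu$ from category to patient, and those of $\nu\setminus\mu$ from patient to category. The resulting graph splits into edge-disjoint simple cycles and simple paths, where each path starts at a vertex with surplus out-degree and ends at a vertex with surplus in-degree. Fix such a decomposition and call its members **chains**. A **patient chain** is a cycle or a path whose two ends are patients.

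To **switch** a chain in $\mu$ is to replace its $\mu$-pairs by its $\nu$-pairs. Switching in $\nu$ is the reverse. After a switch, the number of pairs at each vertex lies between its numbers in $\mu$ and in $\nu$. So if $\mu$ and $\nu$ belong to the same market, every chain can be switched in either.

Scores are additive over pairs, so the two switches change the two scores by opposite nonzero vectors. In particular, if $\mu$ and $\nu$ are both max-in-max in the same market, each chain has equally many pairs from each. It is then a patient chain or a path whose two ends are categories.

Fix $\triangleright$ and write $I=I^{\triangleright}$.

**Lemma A.1.** *The mechanism $I$ respects priorities and is max-in-max, consistent, and threshold neutral.*

*Proof.* It is max-in-max by definition. Replacing a served patient by an unserved patient of higher priority in her category keeps the size, does not lower $b$, and raises $\chi$. Hence $I$ respects priorities.

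Any matching of an $I(G)$-reduction, together with the deleted pairs of $I(G)$, is a matching of $G$. Since scores are additive, the restriction of $I(G)$ has the best score in the reduction.

Finally, in the two markets of Definition 3.5, $I$ maximizes the same vector $\chi$ over the same set of matchings. ∎

Part 1 of the next lemma is the comparative statics result of Evren (2023). Part 2 is a version of the linkage property of Sturmfels and Zelevinsky (1993).

**Lemma A.2.**

1. *Let $G'$ arise from $G$ by adding a patient or deleting a vaccine. Every patient of $G$ who is unserved in $I(G)$ is unserved in $I(G')$.*
2. *Let $G'$ arise from $G$ by moving a vaccine from category $c$ to another category $d$ of $G$. If $I(G)$ and $I(G')$ are perfect, then every patient served by $d$ in $I(G)$ is served by $d$ in $I(G')$.*

*Proof.* Consider the chains between $I(G)$ and $I(G')$. No chain can be switched both in $I(G)$ within $G$ and in $I(G')$ within $G'$, since one of the two switches would raise the score.

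(1) Suppose that a patient $x$ of $G$ is served only in $I(G')$. She is an end of a path whose pair at $x$ belongs to $I(G')$. If the other end is a patient, the path has even length, and its last pair belongs to $I(G)$. If the other end is a category, the last pair belongs to $I(G')$.

In neither case can the path contain the added patient, who has no pair in $I(G)$. In neither case does switching it in $I(G')$ increase the number of pairs at a category. So it can be switched in both matchings, a contradiction.

(2) A cycle could be switched in both matchings, so there is none. Only $c$ and $d$ have different numbers of pairs in the two matchings, and they differ by one. The only chain is therefore a simple path between $c$ and $d$. It meets $d$ in a single pair, which belongs to $I(G')$. ∎

### A.2 Proof of Theorem 4.2

The converse statement is Lemma A.1. Let $M$ satisfy the hypotheses. Whenever a market has a perfect matching, $M$ selects a perfect matching, since it is maximum.

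A **ring** is a market with $m\ge2$ categories $c_1,\dots,c_m$, one vaccine per category, and $m$ patients, in which $E_{c_i}=\{p_i,p_{i+1}\}$ with indices modulo $m$. A ring has exactly two perfect matchings. Each category **prefers** the one that gives it its higher-priority patient. All markets in Lemmas A.3–A.5 are hard.

**Lemma A.3.** *If all categories of a hard ring prefer the same perfect matching, then $M$ selects it.*

*Proof.* Add a patient $a$ who is eligible only for $c_1$, ranked between its two patients. The outcome uses all $m$ vaccines. Each original patient is first in some category, so all $m$ of them are served and $a$ is not. By priorities, $c_1$ serves its first patient, so the outcome is the preferred matching. Delete $a$ and apply consistency. ∎

We use Arrow's (1963) theorem in the following form. Let $X$ be a finite set with $|X|\ge3$, and let a function assign a linear order on $X$ to each pair of linear orders on $X$. Suppose that the comparison of any two elements depends only on how the two inputs compare them, and follows the inputs when they agree. Then the function always equals its first input or always equals its second.

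**Lemma A.4.** *For any two categories, one of them obtains its preferred matching in every hard ring on these two categories.*

*Proof.* Call the categories $c$ and $d$. Take a finite $X\subseteq\mathcal U$ with $|X|\ge3$ and two orderings $\pi_c,\pi_d$ of $X$. For distinct $x,y\in X$, write $x\succ y$ if $M$ assigns $x$ to $c$ in the ring on $\{x,y\}$. This relation is complete and asymmetric, and it depends only on how $\pi_c$ and $\pi_d$ compare $x$ and $y$.

Given any three patients of $X$, consider their market with $r_c=1$ and $r_d=2$. By consistency, the patient assigned to $c$ is $\succ$-above the other two. So $\succ$ has no cycle of length three, and is a linear order.

By Lemma A.3, $x\succ y$ whenever $x\,\pi_c\,y$ and $y\,\pi_d\,x$. Apply Arrow's theorem with inputs $\pi_c$ and the reverse of $\pi_d$. Either $\succ$ always equals $\pi_c$, so that $c$ always obtains its preferred matching, or it always equals the reverse of $\pi_d$, so that $d$ does. The category is the same for all $X$, since any two such sets lie in a third. ∎

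Write $c\triangleright d$ if $c$ is the category given by Lemma A.4.

**Lemma A.5.** *The relation $\triangleright$ is a linear order. In a hard ring with three categories, $M$ selects the matching preferred by the $\triangleright$-first one.*

*Proof.* Let $G$ be a hard ring on $c,d,e$ with $c\triangleright d$. Write
$$E_c=\{a,x\},\qquad E_d=\{a,y\},\qquad E_e=\{x,y\}.$$
We claim that reversing $\pi_d$ does not change the outcome.

Suppose that $M(G)$ assigns $a$ to $c$. Let $G'$ be the ring with a new patient $a'$ in place of $a$. She has the same position as $a$ in $\pi_c$, and either position in $\pi_d$. Form a market on $a,a',x,y$ that extends the orderings of both rings, with $a'$ immediately above $a$ in $\pi_c$ and with $r_d=2$. Its outcome is perfect.

- If $c$ serves $x$, then $d$ serves $a$ and $a'$. Deleting $a'$ with her vaccine contradicts the assumption on $M(G)$.
- If $c$ serves $a$, then $d$ serves $a'$. The reduction to $\{a,a'\}$ contradicts $c\triangleright d$.

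So $c$ serves $a'$ and $d$ serves $a$. Deleting $a$ with her vaccine shows that $M(G')$ assigns $a'$ to $c$.

Apply this argument a second time, replacing $a'$ by $a$. It follows that if $c$ serves $a$ under one ordering $\pi_d$, it does so under the other. This proves the claim.

If $c\triangleright d\triangleright e\triangleright c$, the outcome of the ring would not depend on any of the three orderings, contrary to Lemma A.3. Hence $\triangleright$ is transitive. In any hard ring with three categories, we may now change the two later categories' orderings so that they prefer the same matching as the first, without changing the outcome. Lemma A.3 completes the proof. ∎

From now on, $I=I^{\triangleright}$ for this order.

**Lemma A.6.** *We have $M(G)=I(G)$ for every ring $G$ in the domain.*

*Proof.* First let $G$ be hard. We show by induction on $m$ that the $\triangleright$-first category obtains its preferred matching. The cases $m=2$ and $m=3$ are Lemmas A.4 and A.5.

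Let $m\ge4$. Label the ring so that $c_1$ is first and ranks $p_2$ above $p_1$. Add a patient $a$ who is a beneficiary of $c_1$ and $c_3$ and is eligible for nothing else. Rank her between $p_2$ and $p_1$ in $c_1$, and give $c_3$ a second vaccine. The outcome is perfect.

- Suppose that $c_1$ serves $a$. Then $c_2$ serves $p_2$ and $c_3$ serves $p_3$. The reduction to $\{a,p_2,p_3\}$ is a ring on $c_1,c_2,c_3$ in which $c_1$ receives its lower patient. This contradicts Lemma A.5.
- Suppose that $c_1$ serves $p_1$. Then $c_2$ serves $p_2$, and $c_3$ serves $p_3$ and $a$. Deleting $p_2$ and $p_3$ with their vaccines leaves a ring on $m-1$ categories in which $c_1$ receives its lower patient. This contradicts the induction hypothesis.

So $c_1$ serves $p_2$ and $c_3$ serves $a$. Deleting $a$ with her vaccine gives the claim for $G$.

Now let $G$ be any ring. If its two perfect matchings have different values of $b$, only one is max-in-max, and both mechanisms select it. Otherwise, threshold neutrality of $M$ and $I$ reduces the claim to the hard case. ∎

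Call a market **saturable** if some matching uses every vaccine. We will use the following observation twice.

> **(∗)** Suppose that $M(G)$ and $I(G)$ have a patient chain. Let $G_0$ consist of the patients on the chain and one vaccine of each category on it. Then $G_0$ is saturable and is a reduction of $G$ under both matchings. By consistency, $M(G_0)$ and $I(G_0)$ are the two halves of the chain, so they differ.

**Lemma A.7.** *We have $M(G)=I(G)$ for every saturable market $G$ in the domain.*

*Proof.* Suppose not. Choose a saturable counterexample $G$ with the fewest categories, then the fewest patients, and then the fewest eligible pairs. Let $\mu=M(G)$ and $\nu=I(G)$.

Both matchings use every vaccine, so all of their chains are patient chains. By (∗) and minimality, $G$ has $m$ categories with one vaccine each, and $\mu\cup\nu$ is a single patient chain through all of its patients and categories.

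Below, a new patient is placed immediately above or below an existing one in certain categories. In each of them she receives that patient's beneficiary status. The new markets are therefore hard if $G$ is.

*Case 1: the chain is a cycle.* By Lemma A.6, $G$ is not a ring. So some patient $p$ is eligible for a category other than $c=\mu(p)$ and $d=\nu(p)$.

Form $G^+$ by giving $d$ a second vaccine and adding a patient $p'$ who is eligible only for $c$ and $d$. Place her immediately above $p$ in $\pi_c$ and immediately below $p$ in $\pi_d$. The matching $\lambda=M(G^+)$ is perfect.

Suppose that $\lambda(p')=d$. Deleting $p'$ with her vaccine gives $G$, so $\lambda(p)=c$. The reduction to $\{p,p'\}$ is then a ring in which both categories receive their lower patient. The other perfect matching of this ring has the same $b$ and a larger $\chi$, contrary to Lemma A.6.

Hence $\lambda(p')=c$. Deleting $p'$ with her vaccine gives the market $H$ obtained from $G$ by moving the only vaccine of $c$ to $d$. This market is saturable and has $m-1$ categories. So the restriction of $\lambda$ is $I(H)$, and it is perfect. By Lemma A.2(2), $\lambda(p)=d$.

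Now delete $p$ with her vaccine from $G^+$, and call the result $G'$. By consistency, $M(G')$ assigns $p'$ to $c$. Up to renaming $p$ as $p'$, the market $G'$ is $G$ with some eligible pairs removed, none of which belongs to $\nu$. So $I(G')$ assigns $p'$ to $d$. Thus $G'$ is a saturable counterexample with the same numbers of categories and patients and fewer eligible pairs, a contradiction.

*Case 2: the chain is a path.* Write it as $p_0,c_1,p_1,\dots,c_m,p_m$, where $\mu(p_i)=c_i=\nu(p_{i-1})$ for $1\le i\le m$. Since both matchings respect priorities, $m\ge2$.

Form $G^+$ by adding a patient $a$ who is eligible only for $c_1$ and $c_m$. Place her immediately below $p_0$ in $\pi_{c_1}$ and immediately above $p_m$ in $\pi_{c_m}$. The matching $\lambda=M(G^+)$ uses every vaccine.

If $a$ were unserved, consistency would give $\lambda=\mu$. Then $c_m$ would serve $p_m$ ahead of $a$, contrary to priorities. So $\lambda(a)=c_i$ with $i\in\{1,m\}$.

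Let $H$ be $G$ without $c_i$. It is the $\lambda$-reduction of $G^+$ that deletes $a$, so by minimality the restriction of $\lambda$ is $I(H)$. The market $H$ without $p_i$ is a $\mu$-reduction of $G$. By minimality, $I$ agrees with $\mu$ there and leaves $p_0$ unserved. By Lemma A.2(1), $p_0$ is unserved in $I(H)$, and hence in $\lambda$. Since $p_0$ is above $a$ in $\pi_{c_1}$, we must have $i=m$.

Patient $p_m$ is unserved in $I(G)$. By Lemma A.2(1), she is unserved in $I(H)$, and hence in $\lambda$. The market on $p_1,\dots,p_{m-1}$ and $c_1,\dots,c_{m-1}$ is thus both a $\lambda$-reduction of $G^+$ and a $\mu$-reduction of $G$. So $\lambda$ and $\mu$ agree on it.

Let $G'$ be $G^+$ without $p_0$ and $p_m$. Then $M(G')$ is the matching $\mu'$ obtained from $\mu$ by putting $a$ in place of $p_m$. Putting $a$ in place of $p_0$ in $\nu$ gives another perfect matching $\nu'$ of $G'$. We have
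$$b(\mu')=b(\mu)=b(\nu)=b(\nu').$$
Since $\nu=I(G)$, the $\triangleright$-first category of $G$ ranks its $\nu$-patient above its $\mu$-patient. By the placement of $a$, it also ranks its $\nu'$-patient above its $\mu'$-patient. So $\nu'$ has a larger score than $\mu'$, and $M(G')\ne I(G')$. Thus $G'$ is a saturable counterexample with $m$ categories and fewer patients, a contradiction. ∎

*Proof of Theorem 4.2.* Part 2 is Lemma A.7. For any market $G$, observation (∗) and Lemma A.7 show that $M(G)$ and $I(G)$ have no patient chain. Both are max-in-max, so every chain is a path whose two ends are categories. They therefore serve the same patients. The order is unique because hard rings with two categories reveal it. ∎

*Proof of Corollary 4.3.* All three statements concern only the served set, so it suffices to prove them for $I$. Substitutability and the effect of an additional vaccine are Lemma A.2(1). Deleting unserved patients has no effect by consistency, so $I$ is path independent. The definition of $I$ does not use names. ∎

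### A.3 Proof of Theorem 5.1

We begin with two observations. First, if a patient eligible for $c$ is unserved by $M$, then every vaccine of $c$ goes to someone above her in $\pi_c$. This restates the two feasibility axioms.

Second, in a thick market, every $R$-stable matching gives every vaccine to a beneficiary of its category. Otherwise, all of the at least $q$ beneficiaries of that category would have to be served with the other $q-1$ vaccines.

Fix a set $C$ of categories with one vaccine each, a patient $p$, and a status for her. A **test market** consists of $p$ and one **guard** $g_c$ for each $c\in C$, subject to the following conditions:

- every guard is a beneficiary of every category;
- $g_c$ is the highest guard in $\pi_c$;
- the set $A=\{c: p\,\pi_c\,g_c\}$ is nonempty.

The possible sets $A$ are the nonempty sets of categories of which $p$ is a beneficiary.

A test market has more patients than vaccines. Patient $p$ is first in some category, so she is served, and some guard $g_c$ is not. By the first observation, $c\in A$ and $c$ serves $p$. Hence exactly one guard is unserved. We say that $p$ **takes** $c$.

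**Lemma A.8.** *There is a ranking of $C$, depending only on $p$ and her status, such that in every test market $p$ takes the highest-ranked category in $A$.*

*Proof.* Let $T$ and $T'$ be test markets with guards $(g_e)$ and $(g'_e)$ and sets $A$ and $A'$. Suppose that $p$ takes $c$ in $T$ and that $c\in A'\subseteq A$. We claim that $p$ takes $c$ in $T'$. We may assume that the two sets of guards are disjoint, by passing through a third test market with new guards and set $A'$.

Merge $T$ and $T'$ into one market whose orderings extend theirs. Do so in such a way that the highest guard is $g_c$ in $\pi_c$ and is $g'_e$ in $\pi_e$ for each $e\ne c$. This is possible for the following reasons.

- In $\pi_c$, patient $p$ is first in both markets, so $g_c$ can come second.
- If $e\in A'\setminus\{c\}$, then $p$ is first in both markets, so $g'_e$ can come second.
- If $e\notin A'$, then $g'_e$ is first in $T'$, so she can come first.

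By substitutability, $g_c$ is unserved in the merged market, so $c$ serves $p$. For $e\ne c$, the only patient who can be above $g'_e$ in $\pi_e$ is $p$, who is served elsewhere. So $g'_e$ is served. By substitutability, she is also served in $T'$. The unserved guard in $T'$ is therefore $g'_c$, as claimed.

Taking $A'=A$ shows that the category taken depends only on $A$. Let $S$ be the set of categories of which $p$ is a beneficiary. Rank first the category taken from $S$, next the category taken from the rest of $S$, and so on. Rank the categories outside $S$ last. The claim shows that this ranking has the required property. ∎

*Proof of part 1.* Use the rankings of Lemma A.8. Let $G$ be a thick market with unit reserves, and let $\nu$ be $R$-stable. Write $p_c$ for the patient served by $c$ in $\nu$. She is a beneficiary of $c$.

Form $G^+$ by adding guards $(g_c)_{c\in C}$. In $\pi_c$, place $g_c$ immediately below $p_c$, and place the other guards at the end of the beneficiary segment.

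Patient $p_c$ and the guards form a test market. Its set $A$ consists of $c$ and those categories $e$ with $p_c\,\pi_e\,p_e$. By stability, $c$ is her highest-ranked category in $A$, so $g_c$ is unserved in this test market. By substitutability, $g_c$ is unserved in $G^+$.

This holds for every $c$. Hence in $G^+$ every category serves someone weakly above $p_c$, and every such patient is served by $\nu$. So $M(G^+)$ serves exactly the $q$ patients served by $\nu$. By substitutability, so does $M(G)$. ∎

*Proof of part 2.* Let $R_p$ be the ranking from Lemma A.8 for $C=\mathcal K$, with $p$ a beneficiary of every category. We first show:

> **(∗∗)** In every test market on two categories $c,d$ with $A=\{c,d\}$, patient $p$ takes the one that is higher in $R_p$.

Let $c\,R_p\,d$. Choose a test market on $\mathcal K$ in which $p$ is a beneficiary of every category, $A=\{c,d\}$, and $g_c$ is the second-highest guard in every category other than $c$. Then $g_c$ is unserved and $c$ serves $p$. Every other category $e$ serves someone above $g_c$, who can only be $g_e$.

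Delete the guards $g_e$ with $e\notin\{c,d\}$, together with their vaccines. What remains is a test market on $c,d$, in which $g_c$ is unserved by weak consistency. Lemma A.8 for $C=\{c,d\}$ now gives (∗∗).

Let $G$ be any thick market, and let $\nu$ be $R$-stable. Form $G^+$ by adding $q+1$ **home guards** for each category $c$, all of them beneficiaries of every category. In $\pi_c$, place its home guards immediately below the lowest patient that $c$ serves in $\nu$. Place all other guards at the end of the beneficiary segment.

For an original patient $p$, let $A_p$ be the set of categories in which she is above the home guards. By stability, $A_p$ is empty if $p$ is unserved in $\nu$. Otherwise, $\nu(p)$ is the $R_p$-highest element of $A_p$.

Let $\lambda=M(G^+)$. Every category $c$ has an unserved home guard. So every vaccine of $c$ is used, either by a home guard of $c$ or by an original patient $p$ with $c\in A_p$.

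Let $Z$ be the set of categories that serve a guard in $\lambda$, and suppose that $Z\neq\varnothing$. There are $\sum_{c\in Z}r_c$ patients $p$ with $\nu(p)\in Z$. Each of them is above a guard served by her category $\nu(p)$, so each is served in $\lambda$. They cannot all be served within $Z$, because some vaccine of $Z$ goes to a guard. Hence there is a patient $p$ with
$$\nu(p)=c\in Z\qquad\text{and}\qquad\lambda(p)=d\notin Z.$$

Reduce $G^+$ to three patients: $p$, a home guard of $c$ who is served by $c$, and an unserved home guard of $d$. Since $c,d\in A_p$, this is a test market on $c,d$ with $A=\{c,d\}$. By weak consistency, the guard of $d$ is unserved in it. So $d\,R_p\,c$ by (∗∗). This contradicts the fact that $c$ is $R_p$-highest in $A_p$.

Thus $Z$ is empty, and $\lambda$ serves exactly the $q$ patients served by $\nu$. By substitutability, so does $M(G)$. ∎

*Proof of Corollary 5.2.* The ranking $R_p$ is determined by which guards are unserved in test markets, so it is the same for all $p$. Sequential reserve matching in this common order is $R$-stable. ∎

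### A.4 Proof of Theorem 6.1

Consider a set of contracts with at most one for each patient and at most $r_c$ for each category $c$. A contract outside the set **blocks** it if two conditions hold. Its patient has no contract or prefers it to her own, and its category has a vacancy or prefers it to one of its own. The set is **stable** if no contract blocks it. The following lemma is standard, and we include its proof.

**Lemma A.9.** *For any order of proposals, Algorithm 1 ends with a stable set of contracts. All stable sets serve the same patients.*

*Proof.* Let $F$ be the final set. Any contract that a patient prefers to her final position was rejected. From then on, its category was full of better contracts. So $F$ is stable.

Let $S$ be stable. Suppose that some contract of $S$ is rejected, and consider the first such rejection. Its category $c$ then holds $r_c$ better contracts, one of which is not in $S$. The patient of that contract has not had a contract of $S$ rejected, so she prefers it to her position in $S$. It therefore blocks $S$, a contradiction.

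Hence every patient weakly prefers $F$ to $S$, and every patient served in $S$ is served in $F$. If a category has a vacancy in $S$, then all of its contracts in $F$ belong to $S$, since any other would block $S$. So each category has at least as many contracts in $S$ as in $F$. Thus $|S|\ge|F|$, and the served sets coincide. ∎

*Proof of Theorem 6.1.* Let $\mu$ be the matching produced by the algorithm.

*Priorities.* Suppose that $c$ holds $(p,c,t)$ and that an unserved patient $p'$ has higher priority in $c$. Then $w(p',c)\ge w(p,c)\geq t$, so $(p',c,t)$ is a contract, and it blocks.

*Max-in-max.* Let $u_p$ be the share of $p$, with $u_p=0$ if she is unserved. Let $v_c$ be the lowest bid held by $c$, with $v_c=0$ if $c$ has a vacancy. These numbers are nonnegative, and
$$u_p+v_c\le w(p,c)\quad\text{for }(p,c)\in\mu,\qquad u_p+v_c\ge w(p,c)-1\quad\text{for }p\in E_c .$$
The second inequality holds because otherwise $(p,c,v_c+1)$ would block.

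Consider a chain between $\mu$ and any other matching, and switch it in $\mu$. The switch adds at most $k$ pairs, since the chain is simple. A vertex that gains a pair without losing one is an unserved patient or a category with a vacancy, so its $u$ or $v$ is zero. Summing the inequalities along the chain shows that total weight rises by at most $k$. All weights are multiples of $k+1$, so it does not rise. Hence $\mu$ maximizes total weight.

If a larger matching existed, some chain would remove $j$ pairs and add $j+1\le k$ pairs. Switching it would raise total weight by at least
$$(j+1)(k+1)k-j(k+1)^2=(k+1)(k-j)>0.$$
So $\mu$ is maximum. Total weight equals $(k+1)\bigl(k|\mu|+b(\mu)\bigr)$, so $\mu$ is max-in-max.

*Weak consistency and path independence.* The final set of contracts, restricted to a $\mu$-reduction, remains stable, because the reduction creates no vacancy. Lemma A.9 gives weak consistency. In particular, deleting unserved patients does not change who is served.

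When a patient is added to a market, we may let her propose only after the algorithm has finished for the others. A patient who is unserved at that point has exhausted her contracts and remains unserved. This gives substitutability, and hence path independence.

*Thick markets.* Let $\nu$ be $R$-stable in a thick market. It gives every vaccine to a beneficiary, so each of its pairs can be given the bid $(k+1)^2$ and share zero. A blocking contract would need this same maximal bid, and so would also have share zero. Both sides would then compare it with their own contracts by $R$ and $\pi$ alone, contrary to the $R$-stability of $\nu$. So this set of contracts is stable. By Lemma A.9, the mechanism serves $D^R(G)$.

*Running time.* There are $O(|P|k^3)$ contracts, and each is proposed at most once. The patients' lists are generated by scanning shares and categories, and the categories' lists by scanning bids and priorities. After a rejection, the next proposer is the rejected patient or the next patient who has not yet proposed. Once a category is full, its worst held contract only moves up its list, so a single pointer tracks it. The total time is $O(|P|k^3)$. ∎
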